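# A Short Proof of the Hybrid $L_\infty\times\ell_\infty$-Performance Theorem for Linear Positive Impulsive Systems with Bounded Time-Varying Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat characterized the uniform exponential stability and the hybrid $L_\infty\times\ell_\infty$-gain of linear time-varying positive impulsive systems by four linear inequalities in an unknown function of time. We give a short, self-contained proof under the same assumptions: the coefficients are bounded, those of the continuous-time part are continuous, and the impulse times are fixed and tend to infinity. Stability means decay in both the elapsed time and the number of jumps. Sufficiency follows from one comparison, which gives stability and the gain bound together. Necessity follows from a solution that is bounded away from zero by definition. The preliminary Lyapunov lemma, which takes up most of the original proof, is not needed. The inequalities are read with a uniform margin and the gain bound is strict; two scalar examples show that the printed statement needs these corrections. The same method proves the $L_1\times\ell_1$ counterpart.

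## 1 Introduction

Linear positive systems [1] preserve the componentwise order of states and inputs, so that their stability and performance can often be decided by linear inequalities. This is the case for the $L_1$- and $L_\infty$-gains of time-invariant systems [2], and related conditions are available for switched systems [3] and impulsive systems [4]. In [5, Theorem 2.9], Briat gave a necessary and sufficient condition for a time-varying positive impulsive system, with bounded coefficients and given impulse times, to be uniformly exponentially stable with a prescribed bound on its hybrid $L_\infty\times\ell_\infty$-gain. The condition asks for a function $\xi$, bounded above and away from zero, that satisfies four linear inequalities. The dwell-time and stabilization results of [5] are built on this theorem.

The aim of this paper is to simplify its proof. Most of the work in [5] lies in a preliminary stability result, Lemma 2.7, which requires two long computations. The first estimates the nonsmooth function $\max_i x_i/\xi_i$ along flows and across jumps. The second shows that an integral over the infinite past is bounded away from zero.

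Both computations can be avoided. For the first, the margin in the inequalities allows $\xi$ to be multiplied by a decaying scalar weight. The linear comparison that is needed anyway for the gain then proves stability too. For the second, we do not estimate any response from below, beyond noting that it is nonnegative. We add a positive constant to it, and compensate for this constant in the forcing term.

The tools are classical. Comparison principles for impulsive equations can be found in [6], and comparison with a decaying multiple of a positive vector is common in the study of positive systems; see e.g. [7, 8]. Adding a small constant is the familiar way of passing from nonnegative to positive solutions of strict linear inequalities. From [5], which credits [3] for its approach, we keep two ideas: bounding the forced state by $\xi$, and constructing $\xi$ by perturbing the response to the all-ones input. The contribution is the argument that removes the preliminary lemma. More recent converse stability theorems for impulsive systems [9, 10] use integral criteria of Datko type, which are not needed here. We know of no proof of the gain theorem other than that of [5].

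The statement printed in [5] needs two corrections concerning strictness. It introduces a scalar $\varepsilon>0$ that does not appear in the inequalities, and it asks for a gain "at most $\gamma$". We use $\varepsilon$ as a uniform margin and ask for a gain less than $\gamma$. The original proof also relies on a margin and on a strict gain bound, and the literal statement is false (Section 2.5). The bound "at most $\gamma$" is characterized in Corollary 2.5.

**Outline.** Section 2.1 fixes the setting and Section 2.2 proves the main theorem. Section 2.3, on which the main theorem does not depend, treats the $L_1\times\ell_1$-gain. Section 2.4 compares the statement and the proof with those of [5], and Section 2.5 contains the examples.

**Notations.** Inequalities and absolute values are componentwise, and $\mathbf 1$ is a vector of ones or the constant signal with this value. For vectors and matrices, $\|\cdot\|$ is the $\infty$-norm and its induced norm. A square matrix is Metzler when it has no negative off-diagonal entry. We write $f(t^+)$ for a right limit.

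## 2 Stability and hybrid performance of LTV positive impulsive systems

### 2.1 Preliminaries

Fix impulse times $0<t_1<t_2<\cdots$ with $t_k\to\infty$. No dwell-time condition is imposed. We call $[0,t_1],(t_1,t_2],\ldots$ the *flow intervals*, and set $\kappa(t,s):=\#\{k:s\le t_k<t\}$. With its control inputs set to zero, the system of [5] is

$$
\begin{aligned}
\dot x(t)&=A(t)x(t)+E_c(t)w_c(t), & z_c(t)&=C_c(t)x(t)+F_c(t)w_c(t),\\
x(t_k^+)&=J(k)x(t_k)+E_d(k)w_d(k), & z_d(k)&=C_d(k)x(t_k)+F_d(k)w_d(k),
\end{aligned}\tag{1}
$$

where the first line holds on the flow intervals and the second for $k\ge1$.

The assumptions of [5] are in force throughout. The matrices depending on $t$ are continuous on $[0,\infty)$, $A(t)$ is Metzler, all the other matrices are nonnegative, and all are bounded. Let $K$ bound the norms of these matrices and of their transposes.

A *hybrid signal* is a pair $f=(f_c,f_d)$ of a measurable function and a sequence. Inequalities between hybrid signals are required for almost all $t$ and all $k$. A *trajectory* is a function that is absolutely continuous on each flow interval. When we work on $[s,\infty)$, only $t\ge s$ and $t_k\ge s$ are considered. For a trajectory $x$ and a hybrid signal $w$, define the hybrid signals

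$$
\begin{aligned}
Lx&:=\big(\dot x-Ax,\ \ x(t_k^+)-J(k)x(t_k)\big), & Ew&:=(E_cw_c,\ E_dw_d),\\
Cx&:=\big(C_cx,\ \ C_d(k)x(t_k)\big), & Fw&:=(F_cw_c,\ F_dw_d).
\end{aligned}
$$

Then (1) reads $Lx=Ew$, $z=Cx+Fw$.

**Definition 2.1.** The $L_\infty\times\ell_\infty$-norm of a hybrid signal is
$$\|f\|:=\max\Big\{\operatorname*{ess\,sup}_t\|f_c(t)\|,\ \sup_k\|f_d(k)\|\Big\}.$$
The *hybrid $L_\infty\times\ell_\infty$-gain* $g$ of (1) is the supremum of $\|z\|$ over all inputs with $\|w\|\le1$ and all initial times $t_0\in[0,t_1)$, with $x(t_0)=0$.

Let $\Phi(t,s)$, $t\ge s$, be the state-transition matrix, which maps $x(s)$ to $x(t)$ when $Lx=0$. We use the transition-matrix form of [5, Definition 2.6], as does the converse proof given there.

**Definition 2.2.** The system (1) is *uniformly exponentially stable* if, for some $M,\alpha>0$ and $\rho\in(0,1)$,

$$
\|\Phi(t,s)\|\le Me^{-\alpha(t-s)}\rho^{\kappa(t,s)}\qquad\text{for all }t\ge s\ge0. \tag{2}
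$$

Variation of constants on successive flow intervals shows that the solution of $Lx=f$ with given $x(s)$ is

$$
x(t)=\Phi(t,s)x(s)+\int_s^t\Phi(t,\tau)f_c(\tau)\,d\tau+\sum_{s\le t_k<t}\Phi(t,t_k^+)f_d(k). \tag{3}
$$

We need two standard consequences of this formula. The constant in the second also appears in [5, 11].

**Proposition 2.3.**

(a) If a trajectory $x$ on $[s,\infty)$ satisfies $x(s)\ge0$ and $Lx\ge0$, then $x\ge0$.

(b) If (2) holds and $x(0)=0$, then $\|x(t)\|\le N\|Lx\|$ for all $t$, where $N:=M/\alpha+M/(1-\rho)$.

*Proof.* Within a flow interval, $e^{K(t-s)}\Phi(t,s)$ is the Peano–Baker series of $A+KI\ge0$, and so is nonnegative. Since $J(k)\ge0$, we have $\Phi\ge0$ everywhere, and (3) gives (a). For (b), insert (2) in (3). The integral is bounded by $M\|f\|/\alpha$ and the sum by $M\|f\|\sum_{j\ge0}\rho^j$. $\diamondsuit$

### 2.2 Stability and hybrid $L_\infty\times\ell_\infty$ performance

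We call a function *piecewise $C^1$* if its restriction to each flow interval extends to a $C^1$ function on the closure of that interval.

**Theorem 2.4** ([5, Theorem 2.9], with strictness corrected)**.** *Under the assumptions of Section 2.1, the following are equivalent for every $\gamma>0$.*

*(a) The system (1) is uniformly exponentially stable and $g<\gamma$.*

*(b) There are a scalar $\varepsilon>0$ and a piecewise $C^1$ function $\xi:[0,\infty)\to\mathbb R^n$, lying between two positive constant vectors, such that for all $t\ge0$ and $k\ge1$*

$$
\begin{aligned}
-\dot\xi(t)+A(t)\xi(t)+E_c(t)\mathbf 1&\le-\varepsilon\mathbf 1,\\
J(k)\xi(t_k)-\xi(t_k^+)+E_d(k)\mathbf 1&\le-\varepsilon\mathbf 1,\\
C_c(t)\xi(t)+F_c(t)\mathbf 1-\gamma\mathbf 1&\le-\varepsilon\mathbf 1,\\
C_d(k)\xi(t_k)+F_d(k)\mathbf 1-\gamma\mathbf 1&\le-\varepsilon\mathbf 1.
\end{aligned}\tag{4}
$$

*Proof.* The functions of $t$ in (4) are continuous on each flow interval, so it makes no difference whether the inequalities are required everywhere or almost everywhere. Thus (4) is the same as

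$$
L\xi\ge E\mathbf 1+\varepsilon\mathbf 1,\qquad C\xi+F\mathbf 1\le(\gamma-\varepsilon)\mathbf 1. \tag{5}
$$

**Proof that (b) implies (a).** Choose $m,\bar m>0$ with $m\mathbf 1\le\xi\le\bar m\mathbf 1$, and $\alpha\in(0,1)$ with $\alpha\bar m\le\varepsilon$. Fix $s\ge0$ and let $\lambda(t):=e^{-\alpha(t-s)}(1-\alpha)^{\kappa(t,s)}$. Since $L\xi\ge\varepsilon\mathbf 1$, the product rule gives

$$
L(\lambda\xi)=\Big(\lambda\,\big[(L\xi)_c-\alpha\xi\big],\ \ \lambda(t_k)\big[(L\xi)_d(k)-\alpha\xi(t_k^+)\big]\Big)\ge0. \tag{6}
$$

Let $x$ solve $Lx=Ew$ on $[s,\infty)$ with $w$ bounded, and put $y:=\big(\|w\|+\lambda\|x(s)\|/m\big)\xi$. Then $y(s)\ge|x(s)|$ and, by (5) and (6), $Ly\ge\|w\|E\mathbf 1\ge|Lx|$. Proposition 2.3(a), applied to $y\pm x$, yields

$$
|x(t)|\le\Big(\|w\|+\frac{\|x(s)\|}{m}\lambda(t)\Big)\xi(t),\qquad t\ge s. \tag{7}
$$

For $w=0$, this gives (2) with $M=\bar m/m$ and $\rho=1-\alpha$. For $x(s)=0$, it gives $|z|\le\|w\|(C\xi+F\mathbf 1)$, so that $g\le\gamma-\varepsilon$.

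**Proof that (a) implies (b).** Let $r$ and $v$ solve

$$
Lr=E\mathbf 1,\qquad Lv=(K+1)\mathbf 1,\qquad r(0)=v(0)=0.
$$

They are piecewise $C^1$ because the coefficients are continuous, and they are nonnegative and bounded by Proposition 2.3. For $\varepsilon>0$, the function

$$
\xi:=r+\varepsilon(v+\mathbf 1) \tag{8}
$$

is therefore piecewise $C^1$, bounded, and at least $\varepsilon\mathbf 1$. Since $L\mathbf 1=(-A\mathbf 1,\ \mathbf 1-J\mathbf 1)\ge-K\mathbf 1$, we have

$$
L\xi\ge E\mathbf 1+\varepsilon(K+1)\mathbf 1-\varepsilon K\mathbf 1=E\mathbf 1+\varepsilon\mathbf 1 .
$$

Finally, $Cr+F\mathbf 1$ is the output produced by $w=\mathbf 1$ from the zero state, so it is at most $g\mathbf 1$. As $v\le N(K+1)\mathbf 1$,

$$
C\xi+F\mathbf 1\le\big(g+\varepsilon K(N(K+1)+1)\big)\mathbf 1 .
$$

The right-hand side equals $(\gamma-\varepsilon)\mathbf 1$ for $\varepsilon=(\gamma-g)/\big((1+K)(1+NK)\big)>0$. This proves (5). $\diamondsuit$

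The non-strict gain bound is covered as well.

**Corollary 2.5.** *Under the assumptions of Section 2.1, the system (1) is uniformly exponentially stable with $g\le\gamma$ if and only if statement (b) of Theorem 2.4 holds at every level $\gamma'>\gamma$. In particular, it suffices that (b) hold at level $\gamma$ with the last two right-hand sides in (4) replaced by $0$.*

*Proof.* The first assertion is Theorem 2.4 applied to each $\gamma'>\gamma$. For the second, the same $\xi$ satisfies (4) at level $\gamma'$ with margin $\min\{\varepsilon,\gamma'-\gamma\}$. $\diamondsuit$

**Remark 2.6.** The max-separable Lyapunov function of [5] is recovered without being differentiated. Let $Lx=0$ and $V(t):=\max_i|x_i(t)|/\xi_i(t)$. By (6), Proposition 2.3(a) applies to $V(s)\lambda\xi\pm x$. Hence $V(t)\le\lambda(t)V(s)$ for $t\ge s$.

### 2.3 Stability and hybrid $L_1\times\ell_1$ performance

The same two steps, run backward in time, prove the companion result. Define the gain $g_1$ as in Definition 2.1, using the norm $\|f\|_1:=\int\|f_c(t)\|_1dt+\sum_k\|f_d(k)\|_1$. Set

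$$
L'y:=\big(-\dot y-A^{\mathsf T}y,\ \ y(t_k)-J(k)^{\mathsf T}y(t_k^+)\big),\qquad E'y:=\big(E_c^{\mathsf T}y,\ \ E_d(k)^{\mathsf T}y(t_k^+)\big),
$$

and write $C^{\mathsf T}\mathbf 1:=(C_c^{\mathsf T}\mathbf 1,C_d^{\mathsf T}\mathbf 1)$ and $F^{\mathsf T}\mathbf 1:=(F_c^{\mathsf T}\mathbf 1,F_d^{\mathsf T}\mathbf 1)$.

**Theorem 2.7** ([5, Theorem 2.11], with strictness corrected)**.** *Under the assumptions of Section 2.1, the following are equivalent for every $\gamma>0$.*

*(a) The system (1) is uniformly exponentially stable and $g_1<\gamma$.*

*(b) There are a scalar $\varepsilon>0$ and a piecewise $C^1$ function $\chi:[0,\infty)\to\mathbb R^n$, lying between two positive constant vectors, such that*

$$
L'\chi\ge C^{\mathsf T}\mathbf 1+\varepsilon\mathbf 1,\qquad E'\chi+F^{\mathsf T}\mathbf 1\le(\gamma-\varepsilon)\mathbf 1. \tag{9}
$$

*Proof.* The equation $L'y=f$ can be solved backward from any value $y(T)$. Adding up the increments of $t\mapsto\Phi(t,s)^{\mathsf T}y(t)$ along flows and jumps gives, for $s\le T$,

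$$
y(s)=\Phi(T,s)^{\mathsf T}y(T)+\int_s^T\Phi(t,s)^{\mathsf T}f_c(t)\,dt+\sum_{s\le t_k<T}\Phi(t_k,s)^{\mathsf T}f_d(k). \tag{10}
$$

We first compute $g_1$ when (2) holds. For bounded $f\ge0$ with $f_c$ continuous, let $(Pf)(s)$ be the sum of the last two terms of (10) with $T=\infty$. By (2), $0\le Pf\le nN\|f\|\mathbf 1$. Since $\Phi(t,s)=\Phi(t,T)\Phi(T,s)$ for $t\ge T$, the function $Pf$ satisfies (10) for every $T$. It is thus piecewise $C^1$ and solves $L'Pf=f$.

Let $p:=P(C^{\mathsf T}\mathbf 1)$ and $h:=E'p+F^{\mathsf T}\mathbf 1\ge0$. For $w\ge0$ and $x(0)=0$, formula (3) and Tonelli's theorem give

$$
\|z\|_1=\int_0^\infty h_c(t)^{\mathsf T}w_c(t)\,dt+\sum_{k\ge1}h_d(k)^{\mathsf T}w_d(k).
$$

Replacing a signed input $w$ by $|w|$ does not decrease $|z|$, and an initial time $t_0>0$ corresponds to an input vanishing before $t_0$. Taking the supremum over $\|w\|_1\le1$ therefore gives $g_1=\|h\|$.

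**Proof that (b) implies (a).** Choose $m,\bar m,\alpha$ for $\chi$ as in Theorem 2.4. Fix $T$ and let $\mu(s):=e^{-\alpha(T-s)}(1-\alpha)^{\kappa(T,s)}$. Before time $T$,

$$
L'(\mu\chi)=\Big(\mu\,\big[(L'\chi)_c-\alpha\chi\big],\ \ \mu(t_k^+)\big[(L'\chi)_d(k)-\alpha\chi(t_k)\big]\Big)\ge0 .
$$

So (10) gives $\Phi(T,s)^{\mathsf T}\chi(T)\le\mu(s)\chi(s)$, which implies (2) with $M=n\bar m/m$ and $\rho=1-\alpha$. Applying (10) to $\chi$ and letting $T\to\infty$ gives $\chi\ge p$. Hence $g_1=\|h\|\le\gamma-\varepsilon$.

**Proof that (a) implies (b).** Let $\chi:=p+\varepsilon\big((K+1)P\mathbf 1+\mathbf 1\big)$. This function is piecewise $C^1$, bounded, and at least $\varepsilon\mathbf 1$. The first inequality in (9) follows from $L'\mathbf 1\ge-K\mathbf 1$. The second holds for small $\varepsilon>0$, because its left-hand side is at most $\big(g_1+\varepsilon K(nN(K+1)+1)\big)\mathbf 1$. $\diamondsuit$

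### 2.4 Connection with the original statement and proof

Theorem 2.4 places no additional assumption on the system. Its wording differs from [5, Theorem 2.9] in three respects.

1. *Domain and regularity.* In [5], $\xi$ is required on $[t_0,\infty)$ for each $t_0\in[0,t_1)$. By restriction, this is equivalent to the case $t_0=0$. There too $\xi$ jumps at the impulse times, so its differentiability is meant on the flow intervals.
2. *The margin.* The sufficiency proof in [5] invokes Lemma 2.7(c) of that paper, which requires $L\xi\ge\varepsilon\mathbf 1$ for some $\varepsilon>0$. Our derivation of (7) uses only this inequality and $L\xi\ge E\mathbf 1$. No margin in the output inequalities is needed to conclude that $g\le\gamma$.
3. *The strict bound.* The necessity proof in [5] starts from the assumption that $\|z\|<\gamma$ for every input of norm one. Ours needs this only for $w=\mathbf 1$, since $g$ can be replaced in it by $\|Cr+F\mathbf 1\|$.

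Both proofs use variation of constants, the positivity of $\Phi$ and the constant $N$. The other steps compare as follows.

| Step | Proof in [5] (equation numbers of [5]) | Present proof |
|---|---|---|
| Exponential decay | Derivative of $\max_i x_i/\xi_i$ with a changing maximizing index, and an estimate of quotients at jumps, (15)–(21) | The product rule (6) |
| Gain bound | A separate comparison argument for nonnegative inputs, (33)–(36) | The estimate (7), which also gives the decay and allows signed inputs |
| Auxiliary function | An integral from $-\infty$, which requires extending the system to negative times, (22), (30)–(31) | The zero-state response $v$ |
| Positive lower bound | A differential inequality for $\partial_s\Phi$, integrated on each flow interval and summed with jump corrections, (24)–(29) | Immediate from (8), at the cost of the bound $L\mathbf 1\ge-K\mathbf 1$ |

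### 2.5 Examples

Suppose that the theorem is read literally, with $g\le\gamma$ in (a) and pointwise inequalities "$<0$" in (4). Then both implications fail. In the two scalar examples below, $t_k=k$, $\gamma=1$, and all unlisted coefficients are zero.

**Example 2.8 (A margin is needed).** Let $A=0$ and $J=1$. The function $\xi(t)=2-e^{-t-\kappa(t,0)}$ takes values in $[1,2)$, has a positive derivative on the flow intervals, and increases strictly at each jump. All four left-hand sides in (4) are therefore negative. However, $\Phi\equiv1$, so the system is not exponentially stable.

**Example 2.9 (The gain bound must be strict).** Let $A=-1$, $J=1/2$ and $F_c=1$. The system is uniformly exponentially stable, and $g=1=\gamma$ because $z_c=w_c$ and $z_d=0$. The third left-hand side in (4) is zero for every $\xi$, so it cannot be made negative.

## 3 Conclusion

For positive impulsive systems with bounded coefficients, continuous flow data and fixed impulse times, the characterization of uniform exponential stability with a strict hybrid $L_\infty\times\ell_\infty$ bound follows from variation of constants in two steps. The comparison (7) proves sufficiency, and the formula (8) proves necessity with an explicit margin. Neither step needs a Lyapunov function or a converse Lyapunov lemma, and both carry over to the $L_1\times\ell_1$-gain.
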